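# CRITERIA FOR SUPERLINEAR CONVERGENCE OF AN SQP-TYPE METHOD AT DEGENERATE SOLUTIONS OF NONLINEAR SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu and Chen characterized primal superlinear convergence of an SQP-type method for nonlinear semidefinite programming by a projected Dennis–Moré condition. They assumed nondegeneracy, strict complementarity and the second-order sufficient condition with $\sigma$-term. For convergent primal sequences with bounded matrices and bounded multipliers, we remove the first two assumptions and weaken the third to the no-gap condition, in which the multiplier may depend on the critical direction. Under Robinson's constraint qualification this is just quadratic growth. The multipliers need not converge, and no single multiplier need satisfy the second-order sufficient condition. In this setting the Dennis–Moré condition is no longer sufficient. We prove that superlinear convergence is equivalent to that condition together with a condition on the slack of the subproblem. The two residuals bound the next error from above and below, up to terms of smaller order than the step. When the matrices are also uniformly positive definite, we obtain an asymptotic formula for the next error without any second-order condition.

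**Key words.** Nonlinear semidefinite programming, SQP-type method, Dennis–Moré condition, quadratic growth, nonunique multipliers, superlinear convergence.

## 1. Introduction

This paper deals with the nonlinear semidefinite programming (SDP) problem

$$
\min_{x\in\mathcal R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad G(x)\succeq0, \tag{1}
$$

with twice continuously differentiable data $f:\mathcal R^n\to\mathcal R$, $h:\mathcal R^n\to\mathcal R^l$ and $G:\mathcal R^n\to\mathcal S^m$. Here $\mathcal S^m$ is the space of real symmetric matrices of order $m$. We write $X\succeq0$ ($X\succ0$) when $X$ is positive semidefinite (definite), and we use the trace inner product for matrices.

The sequential semidefinite programming (SSDP) method [5, 10, 19] carries sequential quadratic programming (SQP) over to (1). Given $x_k$ and a symmetric matrix $W_k$, it takes its step $d_k$ from the subproblem

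$$
\begin{array}{ll}
\min\limits_{d\in\mathcal R^n}&\nabla f(x_k)^Td+\frac12d^TW_kd\\
\text{s.t.}&h(x_k)+Dh(x_k)d=0,\quad G(x_k)+DG(x_k)d\succeq0 .
\end{array} \tag{2}
$$

Fast local convergence of the primal-dual sequence was proved by Fares et al. [10] and by Zhao and Chen [19]. Mohammadi et al. [14] treated parabolically regular constraints with a unique multiplier. Diehl et al. [7] showed that bounded positive definite matrices may allow only a linear rate.

A primal-dual rate does not determine the Q-rate of $\{x_k\}$. Necessary and sufficient conditions for primal superlinear convergence go back to Dennis and Moré [6] and, with constraints, to Boggs et al. [2] and Bonnans [3]. For nonlinear programming, Fernández et al. [11, Theorem 4.1] gave such a condition without constraint qualifications or strict complementarity. It uses the projection onto the critical cone. Sarabi [15, Theorem 6.1] extended it to piecewise linear-quadratic composite problems, and Wu et al. [18, Theorem 4.1] recently gave a version for perturbed SQP. These results concern polyhedral structures. For (1), Fu and Chen [12, Theorem 4.3] obtained a characterization under nondegeneracy, strict complementarity and the second-order sufficient condition with $\sigma$-term.

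In [11, 12, 15, 18] the multipliers converge, and a second-order sufficient condition or an error bound holds at their limit. Both properties can fail at a degenerate solution. The multipliers of the subproblems can jump [17] or approach critical multipliers [13]. Moreover, quadratic growth can hold although no multiplier satisfies the second-order sufficient condition [1].

We characterize superlinear convergence in this situation. Throughout, $x_k\to x^*$, and the matrices and multipliers are bounded. The bound on the multipliers is automatic under Robinson's constraint qualification. We prove the following.

- Under the no-gap second-order condition, superlinear convergence is equivalent to a projected Dennis–Moré condition together with a *slack condition*. This comes from a two-sided estimate of $\|x_{k+1}-x^*\|$ (Theorem 4.2). Nondegeneracy, strict complementarity and Lipschitz second derivatives are not needed.
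- The slack condition cannot be omitted in general. It is automatic if the multiplier is unique or the constraints are affine, so the theorem of Fu and Chen, for bounded matrices, is a special case (Corollary 4.3). For affine constraints and a local minimizer satisfying Robinson's condition, the second-order hypothesis cannot be weakened (Proposition 4.5).
- For uniformly positive definite matrices, and with no second-order condition, the next error is asymptotically the solution of an explicit minimax problem. This gives a second characterization (Theorem 3.2).

Section 2 states the method and the assumptions. Section 3 describes the limits of rescaled steps and derives the error formula. The main theorem is proved in Section 4. Section 5 contains examples, and Section 6 closes the paper.

## 2. An SQP-type method and its assumptions

Put $g=(h,G)$ and $y=(\mu,Y)\in\mathcal R^l\times\mathcal S^m$. We work with the Lagrangian

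$$
L(x,y)=f(x)-\langle y,g(x)\rangle=f(x)-\mu^Th(x)-\langle Y,G(x)\rangle .
$$

A KKT pair $(d_k,y_{k+1})$ of (2) is a solution of

$$
\nabla_xL(x_k,y_{k+1})+W_kd_k=0, \tag{3}
$$

$$
z_k:=g(x_k)+Dg(x_k)d_k=(0,Z_k),\quad Z_k\succeq0,\quad Y_{k+1}\succeq0,\quad\langle Y_{k+1},Z_k\rangle=0. \tag{4}
$$

**Algorithm 2.1.** (SSDP with unit steps.)

*Initialization.* Pick $(x_0,y_0)$ and put $k=0$.

*Step 1.* Choose a symmetric $W_k$ and find any pair $(d_k,y_{k+1})$ satisfying (3)–(4).

*Step 2.* Terminate if $d_k$ vanishes.

*Step 3.* Put $x_{k+1}=x_k+d_k$, increase $k$ by one and return to Step 1.

Let $x^*$ be feasible and let $r=\operatorname{rank}G(x^*)$. A fixed orthogonal change of basis in $\mathcal R^m$ does not affect the steps, so we assume that

$$
G(x^*)=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad A\in\mathcal S^r,\quad A\succ0 .
$$

The corresponding blocks of $X\in\mathcal S^m$ are written $X^{11},X^{12},X^{21},X^{22}$. Terms containing an empty block are zero. If $X^{11}\succ0$, the Schur complement is

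$$
S(X)=X^{22}-X^{21}(X^{11})^{-1}X^{12},
$$

and $X\succeq0$ is equivalent to $S(X)\succeq0$. This reduction is used in [8] and [12, Section 3].

The multiplier set and the critical cone at $x^*$ are

$$
\Lambda=\{y\mid\nabla_xL(x^*,y)=0,\ Y\succeq0,\ \langle Y,G(x^*)\rangle=0\},
$$

$$
\mathcal C=\{v\mid Dh(x^*)v=0,\ (DG(x^*)v)^{22}\succeq0,\ \nabla f(x^*)^Tv=0\}.
$$

For $y\in\Lambda$ only the block $Y^{22}$ of $Y$ can be nonzero. For every $y$ put $H(y)=\nabla^2_{xx}L(x^*,y)$. For $y\in\Lambda$ define the symmetric matrices $\Sigma(y)\succeq0$ and $\tilde H(y)$ by

$$
w^T\Sigma(y)v=2\big\langle Y^{22},(DG(x^*)w)^{21}A^{-1}(DG(x^*)v)^{12}\big\rangle,\qquad\tilde H(y)=H(y)+\Sigma(y).
$$

Thus $v^T\Sigma(y)v$ is the usual $\sigma$-term.

The projection $\Pi_{\mathcal C}$ onto the closed convex cone $\mathcal C$ is nonexpansive and positively homogeneous. It satisfies

$$
\omega^T\Pi_{\mathcal C}(\omega)=\|\Pi_{\mathcal C}(\omega)\|^2,\qquad\omega^Tw\le\|\Pi_{\mathcal C}(\omega)\|\,\|w\|\quad\text{for all }w\in\mathcal C. \tag{5}
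$$

In particular, $\Pi_{\mathcal C}(\omega)=0$ exactly when $\omega^Tw\le0$ for all $w\in\mathcal C$.

Each result below names the assumptions that it uses.

**Assumption B**

**B1** The functions $f,h,G$ are of class $C^2$.

**B2** Algorithm 2.1 does not terminate, $x_k\to x^*$, and $\{W_k\}$ and $\{y_k\}$ are bounded.

**B3** (No-gap second-order sufficient condition) For each $v\in\mathcal C\setminus\{0\}$ there is $y\in\Lambda$ with $v^T\tilde H(y)v>0$.

**B4** There is $c>0$ such that $w^TW_kw\ge c\|w\|^2$ for all $k$ and all $w\in\operatorname{span}\mathcal C$.

Robinson's constraint qualification reads

$$
Dg(x^*)\mathcal R^n+\{(0,X)\mid X^{22}\succeq0\}=\mathcal R^l\times\mathcal S^m. \tag{6}
$$

Nondegeneracy is the stronger condition with $X^{22}=0$ in (6), and it makes the multiplier unique. A multiplier is strictly complementary if $Y^{22}\succ0$. If such a multiplier exists, $\mathcal C$ is a subspace.

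If (6) holds and $\Lambda\neq\emptyset$, then B3 is equivalent to *quadratic growth* [4, Theorem 3.137 and Example 3.140]. This means that, for some $\gamma>0$, all feasible $x$ near $x^*$ satisfy $f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$.

Write $e_k=x_k-x^*$. Superlinear convergence always means $e_{k+1}=o(\|e_k\|)$. Since $\big|\|d_k\|-\|e_k\|\big|\le\|e_{k+1}\|$,

$$
e_{k+1}=o(\|e_k\|)\iff e_{k+1}=o(\|d_k\|). \tag{7}
$$

The result to be improved is the following.

**Theorem 2.1.** ([12, Theorem 4.3]) *Let Algorithm 2.1 generate $x_k\to x^*$ with $\{W_k\}$ bounded, and let $f,h,G$ have locally Lipschitz second derivatives. Suppose that $x^*$ is a nondegenerate KKT point, that its multiplier $y^*$ is strictly complementary, and that $v^T\tilde H(y^*)v>0$ on $\mathcal C\setminus\{0\}$. Then the convergence is superlinear if and only if*

$$
P_k(W_k-H(y^*))d_k=o(\|d_k\|). \tag{8}
$$

Here $P_k$ is the orthogonal projector onto the null space of the Jacobian at $x_k$ of the locally reduced constraints. Under these hypotheses $P_k\to\Pi_{\mathcal C}$; see [12, Section 4]. The statement in [12] does not list the bound on $\{W_k\}$. We have added it because the equivalence fails for unrestricted matrices, as Example 5.4(a) shows.

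**Lemma 2.2.** *Suppose that B1 holds.*

(a) *Under (6), $\Lambda$ is compact, and the boundedness of $\{y_k\}$ follows from the other parts of B2.*

(b) *Under B2, every cluster point of $\{y_k\}$ lies in $\Lambda$.*

(c) *Under B2 and B3, there are a nonempty finite set $\Lambda_0\subset\Lambda$ and $\kappa>0$ such that*

$$
\max_{y'\in\Lambda_0}v^T\tilde H(y')v\ge\kappa\|v\|^2\quad\text{for all }v\in\mathcal C. \tag{9}
$$

*Proof.* (a) Suppose that $\{y_k\}$ is unbounded. Dividing (3) and the complementarity relation in (4) by $\|y_{k+1}\|$ and passing to a subsequence, we obtain a unit vector $\bar y=(\bar\mu,\bar Y)$ with

$$
Dg(x^*)^*\bar y=0,\qquad\bar Y\succeq0,\qquad\langle\bar Y,G(x^*)\rangle=0 .
$$

Then $\langle\bar y,\cdot\rangle$ is nonnegative on the left side of (6), which is the whole space. This is impossible. The same argument bounds the closed set $\Lambda$.

(b) Pass to the limit in (3)–(4), using $d_k\to0$.

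(c) The open sets $\{v\mid v^T\tilde H(y)v>0\}$, $y\in\Lambda$, cover the compact set of unit vectors of $\mathcal C$. Take a finite subcover and use continuity and homogeneity. If $\mathcal C=\{0\}$, any single multiplier will do. □

## 3. Local behaviour of the SSDP step

For $u,v\in\mathcal R^n$ and $y\in\Lambda$ define

$$
\begin{aligned}
\psi(u,v,y)&=v^T\tilde H(y)v-(v-u)^TH(y)(v-u)\\
&=v^T\Sigma(y)v+2u^TH(y)v-u^TH(y)u .
\end{aligned} \tag{10}
$$

This function is convex in $v$.

Let $\tau_k>0$ tend to zero, and suppose that $e_k$ and $e_{k+1}$ are $O(\tau_k)$ along a subsequence. By B2 there is a further subsequence along which

$$
e_k/\tau_k\to u,\qquad e_{k+1}/\tau_k\to v,\qquad W_k\to W,\qquad y_{k+1}\to y. \tag{11}
$$

We call $(u,v,W,y)$ a *limit at scale $\tau_k$*, and we always write

$$
d=v-u,\qquad\omega=(H(y)-W)d .
$$

If $e_k$ and $e_{k+1}$ are $O(\tau_k)$ along the whole sequence, every subsequence contains one satisfying (11). An asymptotic relation can then be proved by checking it on every such limit.

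Rescaling is a standard way to prove primal error bounds; compare [11, 15]. The next lemma also keeps the second-order terms of the complementarity relation. These terms determine which multipliers the subproblem can select.

**Lemma 3.1.** *Suppose that B1 and B2 hold, and let $(u,v,W,y)$ be a limit at scale $\tau_k$. Then $y\in\Lambda$, $v\in\mathcal C$, and*

$$
w^T(\tilde H(y)v-\omega)\ge0\ \text{ for all }w\in\mathcal C,\qquad v^T(\tilde H(y)v-\omega)=0. \tag{12}
$$

*For each $y'=(\mu',Y')\in\Lambda$, along the subsequence (11),*

$$
2\tau_k^{-2}\big\langle (Y')^{22},S(Z_k)\big\rangle\to\psi(u,v,y)-\psi(u,v,y'). \tag{13}
$$

*Consequently,*

$$
\psi(u,v,y)\ge\psi(u,v,y')\quad\text{for all }y'\in\Lambda. \tag{14}
$$

*Proof.* Lemma 2.2(b) gives $y\in\Lambda$. Put $J=Dg(x^*)$, $V=DG(x^*)v$ and

$$
b=D^2g(x^*)(v,v)-D^2g(x^*)(d,d)=D^2g(x^*)(u,u)+2D^2g(x^*)(u,d).
$$

Expanding $g(x_k)$ and $Dg(x_k)$ at $x^*$ gives

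$$
z_k=g(x^*)+Je_{k+1}+\tfrac12\tau_k^2b+o(\tau_k^2). \tag{15}
$$

Expanding (3) at $x^*$ gives

$$
n_k:=\nabla_xL(x^*,y_{k+1})=-\tau_k(H(y)u+Wd)+o(\tau_k)=\tau_k(\omega-H(y)v)+o(\tau_k). \tag{16}
$$

By (15) and (4),

$$
Dh(x^*)v=0,\qquad Z_k^{11}\to A,\qquad Z_k^{12}/\tau_k\to V^{12},\qquad Z_k^{22}/\tau_k\to V^{22}\succeq0 .
$$

For large $k$ put $B_k=(Z_k^{11})^{-1}Z_k^{12}$, so that $B_k/\tau_k\to A^{-1}V^{12}$. Condition (4) implies $Z_kY_{k+1}=0$. The first block row of this equation yields

$$
Y_{k+1}^{12}=-B_kY_{k+1}^{22},\qquad Y_{k+1}^{11}=B_kY_{k+1}^{22}B_k^T. \tag{17}
$$

Hence

$$
\langle y_{k+1},g(x^*)\rangle=\langle Y_{k+1}^{11},A\rangle=\tfrac12\tau_k^2\,v^T\Sigma(y)v+o(\tau_k^2). \tag{18}
$$

Since $\langle y_{k+1},z_k\rangle=0$, it follows that

$$
\nabla f(x^*)^Tv=\langle y,Jv\rangle=\lim\tau_k^{-1}\langle y_{k+1},z_k-g(x^*)\rangle=0 .
$$

Thus $v\in\mathcal C$.

Next let $w\in\mathcal C$ and $U=DG(x^*)w$. Then $\langle Y_{k+1}^{22},U^{22}\rangle\ge0$, and (17) gives

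$$
n_k^Tw=-\langle Y_{k+1},U\rangle\le2\langle B_kY_{k+1}^{22},U^{12}\rangle+O(\tau_k^2)=\tau_k\,w^T\Sigma(y)v+o(\tau_k).
$$

Together with (16), this proves the inequality in (12).

Now fix $y'\in\Lambda$. We have $\langle y',g(x^*)\rangle=0$ and $J^*(y'-y_{k+1})=n_k$. By (15), (16) and (18),

$$
\begin{aligned}
\langle y',z_k\rangle&=\langle y'-y_{k+1},z_k\rangle\\
&=-\langle y_{k+1},g(x^*)\rangle+n_k^Te_{k+1}+\tfrac12\tau_k^2\langle y'-y,b\rangle+o(\tau_k^2)\\
&=\tau_k^2\Big[-\tfrac12v^T\Sigma(y)v+v^T(\omega-H(y)v)+\tfrac12\langle y'-y,b\rangle\Big]+o(\tau_k^2).
\end{aligned}
$$

On the other hand, the definition of the Schur complement gives

$$
\langle y',z_k\rangle=\langle(Y')^{22},Z_k^{22}\rangle=\langle(Y')^{22},S(Z_k)\rangle+\tfrac12\tau_k^2\,v^T\Sigma(y')v+o(\tau_k^2).
$$

Also,

$$
\langle y'-y,b\rangle=v^T(H(y)-H(y'))v-d^T(H(y)-H(y'))d .
$$

Combining the last three displays, we obtain

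$$
2\tau_k^{-2}\langle(Y')^{22},S(Z_k)\rangle\to2v^T(\omega-\tilde H(y)v)+\psi(u,v,y)-\psi(u,v,y'). \tag{19}
$$

The left side of (19) is nonnegative. The choice $y'=y$ therefore gives $v^T(\omega-\tilde H(y)v)\ge0$. The inequality in (12) with $w=v$ gives the opposite sign, which proves the equality in (12). Now (19) reduces to (13), and (14) follows. □

With positive definite matrices, the lemma determines the next error. Let $\Lambda_1$ be any compact subset of $\Lambda$ that contains all cluster points of $\{y_k\}$. Under (6) one can take $\Lambda_1=\Lambda$. For $W$ positive definite on $\operatorname{span}\mathcal C$, define

$$
\Phi(W,u)=\operatorname*{argmin}_{v\in\mathcal C}\Big\{(v-u)^TW(v-u)+\max_{y\in\Lambda_1}\psi(u,v,y)\Big\}. \tag{20}
$$

The objective is strongly convex on $\operatorname{span}\mathcal C$, so the minimizer exists and is unique. The objective is also jointly continuous, and it is coercive on $\mathcal C$ locally uniformly in $(W,u)$. Hence $\Phi$ is continuous. By (10), $\Phi(W,0)=0$ and $\Phi(W,tu)=t\Phi(W,u)$ for $t>0$.

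**Theorem 3.2.** *Suppose that B1, B2 and B4 hold. Then*

$$
e_{k+1}=\Phi(W_k,e_k)+o(\|e_k\|). \tag{21}
$$

*Moreover, $\{x_k\}$ converges superlinearly if and only if there are $\hat y_k\in\Lambda_1$ such that*

$$
e_k^TH(\hat y_k)e_k=\min_{y\in\Lambda_1}e_k^TH(y)e_k+o(\|e_k\|^2),\qquad\Pi_{\mathcal C}\big((W_k-H(\hat y_k))e_k\big)=o(\|e_k\|). \tag{22}
$$

*Proof.* We first claim that $v=\Phi(W,u)$ whenever $(v,y)\in\mathcal C\times\Lambda_1$ satisfies (12) and $y$ maximizes $\psi(u,v,\cdot)$ on $\Lambda_1$. Let $F$ be the objective in (20), and put

$$
F_y(w)=(w-u)^TW(w-u)+\psi(u,w,y).
$$

This function is convex on $\mathcal C$, and $\nabla F_y(v)=2(\tilde H(y)v-\omega)$. By (12), $v$ minimizes $F_y$ on $\mathcal C$. Thus $F(w)\ge F_y(w)\ge F_y(v)=F(v)$ for all $w\in\mathcal C$, which proves the claim. By Lemma 3.1, every limit at any scale therefore satisfies $v=\Phi(W,u)$.

If $e_{k+1}=O(\|e_k\|)$ were false, some limit at scale $\|e_{k+1}\|$ would have $u=0$ and $\|v\|=1$. This contradicts $\Phi(W,0)=0$. Hence $e_{k+1}=O(\|e_k\|)$. Since $d_k\ne0$, it follows that $e_k\neq0$ for large $k$.

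We now use the scale $\tau_k=\|e_k\|$. Along every subsequence (11),

$$
\tau_k^{-1}\big(e_{k+1}-\Phi(W_k,e_k)\big)\to v-\Phi(W,u)=0 .
$$

This proves (21).

Suppose that the convergence is superlinear, and let $\hat y_k$ be a point of $\Lambda_1$ nearest to $y_{k+1}$. For every limit, $v=0$, $\hat y_k\to y$ and $\omega=(W-H(y))u$. By (12), $\Pi_{\mathcal C}(\omega)=0$. By (14), $y$ minimizes $u^TH(\cdot)u$ on $\Lambda$, hence on $\Lambda_1$. This proves (22).

Conversely, assume (22) and take any limit. After passing to a further subsequence, $\hat y_k\to\hat y\in\Lambda_1$. By (22), the pair $(0,\hat y)$ satisfies the hypotheses of the claim. Hence $v=\Phi(W,u)=0$, and the convergence is superlinear. □

Minimax problems such as (20) are familiar from the directional sensitivity analysis of optimal solutions; see Shapiro [16] and [4, Chapter 4]. Lemma 3.1 obtains the corresponding relations for arbitrary KKT pairs of possibly nonconvex subproblems, without a constraint qualification. Condition (22) says that $W_k$ has to imitate the Hessian at a multiplier of asymptotically *least* curvature along the current error.

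## 4. Superlinear convergence under the no-gap condition

We now allow indefinite matrices and seek conditions on the step $d_k$ instead of the error $e_k$. Define the Dennis–Moré residual

$$
\theta_k=\big\|\Pi_{\mathcal C}\big((H(y_{k+1})-W_k)d_k\big)\big\| .
$$

For $y'\in\Lambda$ and large $k$, define

$$
\Delta_k(y')=d_k^T\big(H(y')-H(y_{k+1})\big)d_k-2\big\langle(Y')^{22},S(Z_k)\big\rangle .
$$

The first term is the excess curvature of $y'$ along the step. The second is twice the slack of the reduced linearized constraint, weighted by $y'$.

Along a subsequence (11), relations (10) and (13) give

$$
\theta_k/\tau_k\to\|\Pi_{\mathcal C}(\omega)\|,\qquad\Delta_k(y')/\tau_k^2\to v^T\big(\tilde H(y')-\tilde H(y)\big)v. \tag{23}
$$

The terms in $d$ cancel in the second limit. This allows us to pass from the multiplier selected by the subproblem to the multiplier supplied by B3.

We first show that the step controls the error. For related consequences of quadratic growth, see [1, 9].

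**Lemma 4.1.** *If B1, B2 and B3 hold, then $\|e_k\|+\|e_{k+1}\|=O(\|d_k\|)$.*

*Proof.* Otherwise $\|d_k\|/\|e_k\|\to0$ along a subsequence. A limit of this subsequence at scale $\|e_k\|$ has $u=v$, $\|v\|=1$ and $d=\omega=0$. Lemma 3.1 gives $v\in\mathcal C$ and

$$
v^T\tilde H(y')v\le v^T\tilde H(y)v=0\quad\text{for all }y'\in\Lambda .
$$

This contradicts B3. □

With $\Lambda_0$ and $\kappa$ as in (9), put

$$
\delta_k=\Big(\max\big\{0,\ \max_{y'\in\Lambda_0}\Delta_k(y')\big\}\Big)^{1/2}.
$$

Our main result is the following.

**Theorem 4.2.** *Suppose that B1, B2 and B3 hold. Then there is $c_1>0$ such that*

$$
c_1(\theta_k+\delta_k)-o(\|d_k\|)\le\|x_{k+1}-x^*\|\le\frac{\theta_k}{\kappa}+\frac{\delta_k}{\sqrt\kappa}+o(\|d_k\|). \tag{24}
$$

*The sequence $\{x_k\}$ converges superlinearly if and only if it satisfies both the Dennis–Moré condition*

$$
\Pi_{\mathcal C}\big((H(y_{k+1})-W_k)d_k\big)=o(\|d_k\|) \tag{25}
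$$

*and the slack condition*

$$
\limsup_{k\to\infty}\frac{\Delta_k(y')}{\|d_k\|^2}\le0\quad\text{for every }y'\in\Lambda. \tag{26}
$$

*It is enough to check (26) on the finite set $\Lambda_0$. The necessity of (25) and (26) does not require B3.*

*Proof.* We use the scale $\tau_k=\|d_k\|$.

Suppose first that B1 and B2 hold and that the convergence is superlinear. By (7), $e_k=O(\tau_k)$ and every limit has $v=0$. Then (12) gives $\Pi_{\mathcal C}(\omega)=0$, so both limits in (23) vanish. This proves (25) and (26).

Now assume B1–B3. By Lemma 4.1, it suffices to verify (24) on an arbitrary limit $(u,v,W,y)$. By (23), $\theta_k/\tau_k\to\theta$ and $\delta_k/\tau_k\to\delta$, where

$$
\theta=\|\Pi_{\mathcal C}(\omega)\|,\qquad\delta^2=\max\Big\{0,\ \max_{y'\in\Lambda_0}v^T(\tilde H(y')-\tilde H(y))v\Big\}.
$$

Using (9), the equality in (12), and (5), we get

$$
\kappa\|v\|^2\le v^T\tilde H(y)v+\delta^2=\omega^Tv+\delta^2\le\theta\|v\|+\delta^2 .
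$$

Therefore

$$
\|v\|\le\frac{\theta+\sqrt{\theta^2+4\kappa\delta^2}}{2\kappa}\le\frac\theta\kappa+\frac\delta{\sqrt\kappa},
$$

which is the upper estimate.

Choose $N>0$ bounding the spectral norm of $\tilde H$ on $\Lambda_0$ and on the cluster points of $\{y_k\}$. Taking $w=\Pi_{\mathcal C}(\omega)$ in (12) gives

$$
\theta^2=w^T\omega\le w^T\tilde H(y)v\le N\theta\|v\| .
$$

Also $\delta^2\le2N\|v\|^2$. The lower estimate follows with $c_1=(N+\sqrt{2N})^{-1}$.

Finally, if (25) holds and (26) holds on $\Lambda_0$, then $\theta_k+\delta_k=o(\|d_k\|)$. By (24) and (7), the convergence is superlinear. □

We next identify cases in which the slack condition can be left out.

**Corollary 4.3.** *Suppose that B1, B2 and B3 hold. Then (25) alone is equivalent to superlinear convergence in each of the following cases.*

(a) *$H(y)$ is the same for all $y\in\Lambda$. This holds if $h$ and $G$ are affine, or if the multiplier is unique.*

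(b) *Every cluster point $y$ of $\{y_k\}$ satisfies $v^T\tilde H(y)v>0$ on $\mathcal C\setminus\{0\}$.*

*Proof.* In case (a), Lemma 2.2(b) gives $H(y_{k+1})\to H(y')$ for each $y'\in\Lambda$. Since $S(Z_k)\succeq0$, condition (26) holds automatically.

In case (b), let (25) hold. Every limit at scale $\|d_k\|$ satisfies $v^T\tilde H(y)v=\omega^Tv\le0$, so $v=0$. Lemma 4.1 and (7) give superlinear convergence. The converse is part of Theorem 4.2. □

Under the hypotheses of Theorem 2.1, Lemma 2.2 gives B2 and $y_k\to y^*$. Since $P_k\to\Pi_{\mathcal C}$ and $\{W_k\}$ is bounded, (8) and (25) are equivalent. Thus Theorem 2.1 is contained in Corollary 4.3(a).

For positive definite matrices, a comparison of two consecutive steps gives another such case.

**Theorem 4.4.** *Suppose that B1, B2 and B4 hold, together with one of the following conditions:*

(i) *$\mathcal C$ is a subspace;*

(ii) *$w^T\tilde H(y)w\ge0$ for all $w\in\mathcal C$ and all cluster points $y$ of $\{y_k\}$.*

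*Then $\{x_k\}$ converges superlinearly if and only if (25) holds and $e_k=O(\|d_k\|)$. If B3 also holds, (25) alone is necessary and sufficient.*

*Proof.* Necessity follows from Theorem 4.2 and (7). The last assertion follows from the first and Lemma 4.1.

Assume (25) and $e_k=O(\|d_k\|)$. Suppose that $\|e_k\|>\varepsilon\|e_{k-1}\|$ along a subsequence, for some $\varepsilon>0$. With $\tau_k=\|d_k\|$, the vectors $e_{k-1},e_k,e_{k+1}$ are all $O(\tau_k)$ along it. Pass to a further subsequence on which, at the common scale $\tau_k$,

- the steps $k-1$ have a limit $(u_-,u,W_-,y_-)$;
- the steps $k$ have a limit $(u,v,W,y)$.

Let $\omega_-$ and $\omega$ be the corresponding vectors. By Lemma 3.1 and (25),

$$
u,v\in\mathcal C,\qquad\|d\|=\|v-u\|=1,\qquad\Pi_{\mathcal C}(\omega_-)=\Pi_{\mathcal C}(\omega)=0 .
$$

We claim that

$$
u^T\tilde H(y_-)u=0,\qquad w^T\tilde H(y_-)u\ge0\quad\text{for all }w\in\mathcal C. \tag{27}
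$$

In case (i), $\omega_-$ is orthogonal to $\mathcal C$, and by (12) so is $\tilde H(y_-)u-\omega_-$. This gives (27). In case (ii), (12) gives $0\le u^T\tilde H(y_-)u=\omega_-^Tu\le0$. Hence $u$ minimizes this quadratic form on $\mathcal C$. Differentiating along $u+tw$, $t\ge0$, gives (27).

Now use (12) for the steps $k$, then (14) with $y'=y_-$, and finally $\Sigma(y_-)\succeq0$ and (27):

$$
\begin{aligned}
d^TWd&=d^TH(y)d-\omega^Tv+\omega^Tu\\
&\le d^TH(y)d-v^T\tilde H(y)v\\
&\le d^TH(y_-)d-v^T\tilde H(y_-)v\\
&\le d^T\tilde H(y_-)d-v^T\tilde H(y_-)v\\
&=u^T\tilde H(y_-)u-2v^T\tilde H(y_-)u\le0 .
\end{aligned}
$$

Since $d$ is a unit vector in $\operatorname{span}\mathcal C$, this contradicts B4. □

Condition (i) holds if some multiplier is strictly complementary, whether or not $\{y_k\}$ approaches it. Condition (ii) holds for convex problems.

We finish by showing that B3 cannot be weakened for affine constraints. For $a\in\mathcal R^n$ and $s\ne0$, the symmetric matrix

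$$
E(a,s)=\frac{as^T+sa^T}{\|s\|^2}-\frac{(a^Ts)\,ss^T}{\|s\|^4} \tag{28}
$$

satisfies $E(a,s)s=a$ and $\|E(a,s)\|\le3\|a\|/\|s\|$. It is the correction used in Powell's symmetric Broyden update.

**Proposition 4.5.** *Suppose that B1 holds, that $h$ and $G$ are affine, and that $x^*$ is a local minimizer satisfying (6). If B3 fails, then Algorithm 2.1 admits a sequence that satisfies B2, (25) and (26) but does not converge superlinearly.*

*Proof.* By (6), $\Lambda\neq\emptyset$, so quadratic growth fails. Hence there are feasible $q_j\to x^*$ and positive $\varepsilon_j\to0$ with

$$
t_j=\|q_j-x^*\|>0,\qquad f(q_j)\le f(x^*)+\varepsilon_j^2t_j^2 .
$$

Fix a closed ball about $x^*$ in which $x^*$ is optimal. Let $p_j$ minimize $f(x)+\varepsilon_j\|x-q_j\|^2$ over the feasible points of this ball. For large $j$, comparison with $q_j$ gives $\|p_j-q_j\|\le\sqrt{\varepsilon_j}\,t_j$. Thus $\|p_j-x^*\|/t_j\to1$.

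For large $j$, the point $p_j$ is interior to the ball. Robinson's condition persists at nearby feasible points, so $p_j$ has a KKT multiplier $\eta_j$ for this auxiliary problem. It satisfies

$$
\nabla_xL(p_j,\eta_j)=-2\varepsilon_j(p_j-q_j)=o(\|p_j-x^*\|).
$$

Pass to a subsequence with $0<\|p_{j+1}-x^*\|\le\frac12\|p_j-x^*\|$. Let $(x_k,y_k)$ run through the pairs $(p_j,\eta_j)$ in the order $j=2,1,4,3,\dots$. Then $x_k\to x^*$ and $\|d_k\|\ge\frac12\|e_{k+1}\|$. The error increases at every second step, so the convergence is not superlinear.

Since $g$ is affine, $z_k=g(x_{k+1})$ and (4) holds. Moreover,

$$
a_k:=-\nabla_xL(x_k,y_{k+1})-\nabla^2f(x^*)d_k=-\nabla_xL(x_{k+1},y_{k+1})+o(\|d_k\|)=o(\|d_k\|).
$$

The matrices $W_k=\nabla^2f(x^*)+E(a_k,d_k)$ satisfy (3) and tend to $\nabla^2f(x^*)$. Lemma 2.2(a) gives B2. Since $H(y)=\nabla^2f(x^*)$ for all $y$, both (25) and (26) hold. □

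## 5. Examples

In all examples $x^*=0$. The first is covered by Section 4 although no multiplier satisfies the second-order sufficient condition.

**Example 5.1.** For $x=(\xi,t)\in\mathcal R^2\times\mathcal R$, consider

$$
\min\ t-\tfrac34\|\xi\|^2\quad\text{s.t.}\quad\begin{pmatrix}1&\xi^T\\ \xi&tI_2\end{pmatrix}\succeq0 .
$$

Condition (6) holds and $\mathcal C=\mathcal R^2\times\{0\}$. The multipliers are described by $Y^{22}\succeq0$, $\operatorname{tr}Y^{22}=1$. For $v=(w,0)$,

$$
v^T\tilde H(Y)v=2w^TY^{22}w-\tfrac32\|w\|^2 .
$$

The choice $Y^{22}=ww^T/\|w\|^2$ shows that B3 holds. For each fixed multiplier, however, the form is negative in some direction, because $Y^{22}$ has an eigenvalue at most $\frac12$. By Corollary 4.3(a), condition (25) still characterizes superlinear convergence for every sequence tending to $x^*$ with bounded matrices.

To obtain such sequences, take any $\xi_k\neq0$ with $\|\xi_{k+1}\|\le\frac12\|\xi_k\|$, and put

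$$
x_k=(\xi_k,\|\xi_k\|^2),\qquad Y_k=p_kp_k^T,\qquad p_k=\big(-\|\xi_k\|,\ \xi_k/\|\xi_k\|\big).
$$

Then (3)–(4) hold if $W_kd_k=(\frac32\xi_k-2\xi_{k+1},0)$. By (28), this is possible with bounded $W_k$. Both linear and superlinear rates occur. The directions of the $\xi_k$ are arbitrary, so $\{Y_k\}$ need not converge.

The next two examples satisfy (6) and B1–B3. They show that (26) cannot be omitted.

**Example 5.2.** Consider

$$
\min\ \xi_2\quad\text{s.t.}\quad\operatorname{Diag}(\xi_2,\ \xi_2-\xi_1^2)\succeq0 .
$$

Here $\mathcal C=\mathcal R\times\{0\}$, and B3 holds with $Y'=\operatorname{Diag}(0,1)$. For any sequence with $0<t_{k+1}\le t_k/2$, the choices

$$
x_k=(t_k,0),\qquad Y_k=\operatorname{Diag}(1,0),\qquad W_k=H(Y_k)=0
$$

satisfy (3)–(4), with $Z_k=\operatorname{Diag}(0,\,t_k^2-2t_kt_{k+1})$. We find $\theta_k=0$ and $\Delta_k(Y')=2t_{k+1}^2$.

The linear sequence $t_k=3^{-k}$ and the superlinear sequence $t_k=3^{-k^2}$ have identical $W_k$, $Y_k$ and $d_k/\|d_k\|$. Therefore *no* condition on the matrices, multipliers and step directions alone can characterize superlinear convergence under B1–B3. The example also shows that B4 cannot be dropped from Theorem 4.4.

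**Example 5.3.** Consider

$$
\min\ \xi_3-\xi_1\xi_2\quad\text{s.t.}\quad\operatorname{Diag}(\xi_1,\ \xi_2,\ \xi_3,\ \xi_3-\xi_1^2-\xi_2^2)\succeq0 .
$$

Here $\mathcal C=\mathcal R_+^2\times\{0\}$, and B3 holds with $Y'=\operatorname{Diag}(0,0,0,1)$. Let $t_k=2^{-k}$ and $Y_k=\operatorname{Diag}(0,0,1,0)$. For even $k$ put

$$
x_k=(t_k,0,0),\qquad W_k=\begin{pmatrix}1&2&0\\2&6&0\\0&0&1\end{pmatrix}\succ0 .
$$

For odd $k$, interchange the first two coordinates in both. For even $k$,

$$
W_kd_k=(0,t_k,0),\qquad Z_k=\operatorname{Diag}(0,\,t_k/2,\,0,\,t_k^2),\qquad(H(Y_{k+1})-W_k)d_k=(-t_k/2,0,0),
$$

and the odd steps are symmetric. Thus (3)–(4) hold and $\theta_k=0$, but the rate is linear. Positive definiteness alone does not make (26) redundant, and the requirement of (i) or (ii) in Theorem 4.4 cannot be dropped.

**Example 5.4.** Both bounds in B2 are needed. In each case below, B1, B3, (25) and (26) hold, but the rate is linear.

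(a) Minimize $\xi$ subject to $\xi\ge0$, with $x_k=2^{-k}$, $W_k=2^{k+1}$ and $Y_k=0$. Here $\mathcal C=\{0\}$ and $P_k=0$. The solution is nondegenerate and strictly complementary, and (8) holds. So Theorem 2.1 also needs a restriction on $\{W_k\}$.

(b) For nonlinear programming, [11] assumes convergence of the multipliers instead of bounded matrices. This does not suffice for (1). Identify $\mathcal S^2$ isometrically with $\mathcal R^3$, and minimize $\langle Y^*,X\rangle+\frac12\langle X,X\rangle$ subject to $X\succeq0$, where $Y^*=\operatorname{Diag}(0,1)$. Then $\Lambda=\{Y^*\}$, $H=I$ and $\mathcal C=\{\operatorname{Diag}(a,0)\mid a\ge0\}$. With $s_k=2^{-k}$, put

$$
X_k=s_k^2\begin{pmatrix}1&s_k\\s_k&s_k^2\end{pmatrix},\qquad Y_k=\begin{pmatrix}s_k^2&-s_k\\-s_k&1\end{pmatrix},\qquad W_k=E(Y_{k+1}-Y^*-X_k,\ d_k).
$$

Then (3)–(4) hold and $Y_k\to Y^*$. The upper left entry of $(H-W_k)d_k=X_{k+1}+Y^*-Y_{k+1}$ vanishes, so $\theta_k=0$. The error ratio tends to $\frac14$.

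(c) Minimize $\frac12\xi^2$ subject to $\xi^3=0$, with $G\equiv1$, $W_k=1$ and $x_0\ne0$. Then $x_{k+1}=\frac23x_k$ and $\theta_k=\Delta_k=0$. The multipliers $\mu_{k+1}=2/(9x_k)$ are unbounded.

## 6. Conclusions

We have characterized primal superlinear convergence of the SSDP method under the no-gap second-order condition, for convergent sequences with bounded matrices and multipliers. Nondegeneracy, strict complementarity and convergence of the multipliers are not required. Up to terms of smaller order than the step, the next error is comparable to the sum of a Dennis–Moré residual and a slack residual. The second residual is negligible when the multiplier is unique, which is why it does not appear in the theorem of Fu and Chen. For uniformly positive definite matrices, formula (21) gives the next error without a second-order condition.

These are rate results: solvability of the subproblems and convergence of $\{x_k\}$ are assumed, as in [12]. The necessity of B3 has been proved only for affine constraints at local minimizers satisfying Robinson's condition. We leave the nonlinear case open.
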